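# Truthful Selection of Experts Needs $\Theta(\varepsilon^{-2}\log^2 n\,\log\frac1\delta)$ Events: A Lower Bound by Exponential Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When experts compete for a single prize, the rule that picks the winner should make honest forecasting optimal. If honesty is taken for granted, $O(\varepsilon^{-2}\log(n/\delta))$ events suffice to find an $\varepsilon$-best of $n$ experts with confidence $1-\delta$. No larger lower bound was known for truthful rules in general. We show that under incentive compatibility with independent beliefs the exact order is $\varepsilon^{-2}\log^2 n\,\log(1/\delta)$, for $1/n\le\delta\le1/10$. We also show that every truthful online learner suffers regret $\Omega(\min\{T,\sqrt T\log n\})$, against $O(\sqrt{T\log n})$ with honest experts. The lower bounds use random skills that resemble the exponential perturbation of Follow the Perturbed Leader. The matching selection rule works for countably many experts with arbitrary weights.

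**Keywords:** forecasting competitions, truthfulness, event complexity, lower bounds, Follow the Perturbed Leader, general weights.

## 1 Introduction

A forecasting competition collects probabilities for $T$ events from $n$ experts, observes the outcomes, and names a winner. Naming the expert with the best score rewards exaggeration [LW07]. Witkowski et al. [WFVPK23] therefore introduced event lotteries, under which honest reporting maximizes the chance of winning. This holds even if an expert thinks that its rivals' reports are correlated with the outcome, provided it regards different events as independent. They call the property *incentive compatibility under belief independence*. We call it *truthfulness*.

Event lotteries need many events. Frongillo et al. [FGTW21] showed that $O(\varepsilon^{-2}n\log(n/\delta))$ suffice to select an $\varepsilon$-best expert with confidence $1-\delta$, and that $\Omega(n\log n)$ are necessary for lotteries of this kind. For arbitrary rules they have the bound $\Omega(\varepsilon^{-2}\log n)$, which ignores incentives. They asked whether an exactly truthful rule can attain it.

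The online problem has a similar gap. Komiyama, Mehta and Mortazavi [KMM25] gave a truthful learner with regret $O(\sqrt{nT}\log T)$. They suspected that truthfulness has an unavoidable price, and left the lower bound open.

Our lower bound has a parallel in the analysis of Follow the Perturbed Leader (FPL) [Han57, KV03] by Hutter and Poland [HP04]. That analysis rests on two properties of exponential perturbations: a shift multiplies their density by a constant, and the largest of $n$ of them is about $\ln n$. With learning rate $1/\sqrt t$ this gives regret $\sqrt T(k^i+2)$ against an expert of complexity $k^i$. A hierarchy of experts then moves $k^i$ under the square root.

We let the *adversary* perturb, by giving the experts exponentially distributed skills. The shift property forces every truthful rule to pick an expert of low skill fairly often. The best skill is larger by a factor of about $\ln n$. So for truthful rules the complexity cannot be moved under the square root.

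This determines the event complexity under the definition of [WFVPK23] (Corollary 10), and answers the question of [FGTW21] in the negative for that definition. It also gives, to our knowledge, the first regret bound separating truthful from ordinary prediction with expert advice (Theorem 11). The formal definition in [FGTW21] is weaker than that of [WFVPK23], and our lower bounds do not cover it.

Section 2 fixes the model and the hard instance. Sections 3 and 4 contain the lower bound argument, and Section 5 constructs a matching rule. Section 6 chooses the parameters and states the final bounds. Section 7 collects some consequences. Section 8 compares with earlier work and lists what remains open.

## 2 Setup & Notation

**Setup.** There are $n\in\{2,3,\ldots,\infty\}$ experts and $T$ rounds. In round $t$, expert $i$ reports a probability $r_t^i\in[0,1]$ for the outcome $o_t\in\{0,1\}$. It suffers loss $(r_t^i-o_t)^2$, and its *gain* is $z_t^i:=1-(r_t^i-o_t)^2$. The reports of the other experts are denoted by $r_t^{-i}$. A *rule* maps all reports and outcomes to a distribution $(M^i)$, from which the winner $I$ is drawn. We write $\iota=\sqrt{-1}$.

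**Truthfulness.** A *belief* of expert $i$ is a law under which the pairs $(o_t,r_t^{-i})$, $t=1,\ldots,T$, are independent. Let $b_t^i$ be the probability it assigns to $o_t=1$. A rule is *truthful* if, for every $i$ and every belief, the report vector $b^i$ maximizes $P[I=i]$. It is *strictly truthful* if $b^i$ is the only maximizer [WFVPK23, Def. 9]. Our lower bounds assume the weak property, and our rule has the strict one.

**Accuracy.** Let the outcomes be independent with true probabilities $\theta_t$. The accuracy of an honest expert is
$$a^i:=1-\frac1T\sum_{t=1}^T(r_t^i-\theta_t)^2 .$$
A truthful rule is *$(\varepsilon,\delta)$-accurate* if $P[a^I<\max_i a^i-\varepsilon]\le\delta$ for all reports and all $\theta$. The *event complexity* $T^*(n,\varepsilon,\delta)$ is the least $T$ for which such a rule exists.

**Regret.** An online learner selects $I_t$ from the rounds before $t$ and suffers the loss of $I_t$. Its regret is its expected total loss minus the total loss of the best expert. We call it truthful if each $I_t$ is selected by a truthful rule. The online condition of [KMM25] implies this.

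**Perturbed experts.** The hard instance has three parameters: a finite number $m\le n$ of *active* experts, a scale $0<\gamma\le\frac12$, and a bias $\beta\in[-\frac14,\frac14]$. The other experts are *idle* and always report $\frac12$. Apart from the stated dependencies, all draws are independent.

- Each active expert draws $q^i\ge0$ with density $e^{-q}$ and a uniform sign $\sigma^i=\pm1$. Its *skill* is $x^i:=\min\{\gamma q^i,\frac12\}$.
- In round $t$, draw $\theta_t$ uniformly from $\{\frac14,\frac34\}$, and let $o_t=1$ with probability $\theta_t$.
- Draw a common coin $u_t=\pm\frac14$ with probabilities $\frac12\pm2\beta$, so that $E[u_t]=\beta$.
- Active expert $i$ is *informed* with probability $\frac14+x^i+\sigma^iu_t$. It reports $\theta_t$ if informed, and $\frac12$ otherwise.

An expert is *weak* if it is idle or has $q^i\le1$.

**Notes.** Being informed lowers the expected loss by $\frac1{16}$. Every report is calibrated: $P[o_t=1\mid r_t^i]=r_t^i$. The adversary will use $\beta=0$. Other values of $\beta$ occur only in the analysis.

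## 3 Correlated Expert equals Independent Expert

We first show that under a truthful rule, the winning probability of a calibrated expert does not depend on how its reports are correlated with those of its rivals.

**Lemma 1 (Additive form).** *Let $\varphi(r,o,\rho)\in[0,1]$ be defined for $r\in[0,1]$, $o\in\{0,1\}$ and $\rho$ in some set. Suppose that for all $\rho_0,\rho_1$ and $0<b<1$, the function*
$$r\mapsto b\,\varphi(r,1,\rho_1)+(1-b)\,\varphi(r,0,\rho_0)$$
*is maximal at $r=b$. Then for $0<r<1$, the difference $\varphi(r,o,\rho)-\varphi(\frac12,o,\rho)$ does not depend on $\rho$.*

**Proof.** Fix $\rho_0$. For $0<r<r'<1$ put
$$d_1(\rho):=\varphi(r',1,\rho)-\varphi(r,1,\rho),\qquad d_0:=\varphi(r,0,\rho_0)-\varphi(r',0,\rho_0).$$
Optimality at $b=r'$ and at $b=r$ gives
$$\Big(\frac1{r'}-1\Big)d_0\;\le\; d_1(\rho)\;\le\;\Big(\frac1r-1\Big)d_0\qquad\text{for all }\rho .$$
Hence $d_0\ge0$ and $|d_1(\rho)-d_1(\rho')|\le(\frac1r-\frac1{r'})d_0$.

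Apply this inequality to each piece of a partition of $[r,r']$ and add. The values $d_0$ of the pieces sum to at most 1, and their coefficients tend to zero uniformly as the partition is refined. Thus $d_1(\rho)=d_1(\rho')$, which is the claim for $o=1$. The case $o=0$ follows by the substitution $(r,o)\mapsto(1-r,1-o)$. $\Box$

**Theorem 2 (Decoupling).** *Fix a truthful rule and an expert $i$. Let the triples $(r_t^i,o_t,r_t^{-i})$ be independent over $t$ and take finitely many values, with $0<r_t^i<1$ and $P[o_t=1\mid r_t^i]=r_t^i$. Then $P[I=i]$ depends only on the laws of the $r_t^i$ and the laws of the pairs $(o_t,r_t^{-i})$.*

**Proof.** We may change the joint law one round at a time, so consider a single round $t$. Condition on the reports $r_\tau^i$ for all $\tau\ne t$. Let $\varphi(r,o,\rho)$ be the conditional probability of $I=i$ when round $t$ is set to $(r,o,\rho)$.

After conditioning, the pairs $(o_\tau,r_\tau^{-i})$ with $\tau\neq t$ are still independent, and $o_\tau=1$ has probability $r_\tau^i$. Complete their law to a belief by letting $(o_t,r_t^{-i})$ be $(1,\rho_1)$ with probability $b$ and $(0,\rho_0)$ otherwise. For this belief the reports $r_\tau^i$ are honest. Truthfulness, applied to deviations in round $t$, is therefore the hypothesis of Lemma 1.

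It follows that $\varphi(r,o,\rho)=A(r,o)+B(o,\rho)$ for $0<r<1$. The expectation of $B$ depends only on the law of $(o_t,r_t^{-i})$. The expectation of $A$ depends only on the law of $(r_t^i,o_t)$, which by calibration is determined by the law of $r_t^i$. $\Box$

## 4 Truthful Selection bounded by Perturbed Experts

Fix a truthful rule and consider the instance of Section 2. For an active expert $i$, let $g^i(x,\beta)$ be its winning probability in a modified instance. There, $i$ is informed with probability $\frac14+x$ in each round, independently of everything else. The other experts, including their random skills and signs, are unchanged.

Put $g:=\sum_{i\text{ active}}g^i$. Let $h(\beta)$ be the probability that an idle expert wins in the original instance.

**Lemma 3 (Growth in the imaginary direction).** *The functions $g$ and $h$ are polynomials. For $0\le x\le\frac12$ and real $|v|\le y$,*
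$$|g(x+\iota v,\iota y)|\le e^{16y^2T}g(x,0)\qquad\text{and}\qquad|h(\iota y)|\le e^{16y^2T}h(0).$$

**Proof.** Condition on all coins $u_t$ and on the set of rounds in which $i$ is informed. This writes $g^i(x,\beta)$ as a combination, with nonnegative constant coefficients, of products. Each product has $T$ factors from $\{\frac14+x,\frac34-x\}$ and $T$ factors from $\{\frac12\pm2\beta\}$.

A factor of the first kind is at least $\frac14$. Adding $\pm\iota v$ therefore multiplies its modulus by at most $\sqrt{1+16v^2}\le e^{8y^2}$. For the second kind, $|\frac12\pm2\iota y|\le\frac12e^{8y^2}$. The triangle inequality gives the bound on $g$. For $h$, condition on the coins only. $\Box$

The next proof uses the shift property. A bias $\beta$ moves half of the experts up by $\beta$ and the other half down. Except near the ends of the skill range, this multiplies the exponential density of skills by $\cosh(\beta/\gamma)$. For a suitable imaginary $\beta$ the factor vanishes. The winning probabilities still sum to one, so the ends must contribute.

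**Theorem 4 (Truthful rules select weak experts).** *For every truthful rule, the instance with $\beta=0$ satisfies*
$$P[I\text{ is weak}]\;\ge\;\tfrac38\,e^{-40\gamma^2T}-m\,e^{-1/(2\gamma)} .$$

**Proof.** Let first $\beta\in[-\frac14,\frac14]$. Given all skills and signs, the rounds are independent, and expert $i$ is calibrated and informed with probability $\frac14+x^i+\sigma^i\beta$. Theorem 2, averaged over the skills and signs of the other experts, yields
$$P[I=i\mid q^i,\sigma^i]=g^i(x^i+\sigma^i\beta,\beta).\tag{1}$$
Write $\bar g(x,\beta):=\frac12[g(x+\beta,\beta)+g(x-\beta,\beta)]$. Since some expert wins,
$$1=h(\beta)+e^{-1/(2\gamma)}\,\bar g(\tfrac12,\beta)+\int_0^{1/2}\tfrac1\gamma e^{-x/\gamma}\,\bar g(x,\beta)\,dx .\tag{2}$$
The right side is a polynomial in $\beta$, so (2) holds for all complex $\beta$. From now on let
$$\beta:=\iota y,\qquad y:=\tfrac\pi2\gamma,\qquad\Gamma:=e^{16y^2T}\le e^{40\gamma^2T}.$$

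By (1) with zero bias, $P[I\text{ is weak}]=h(0)+P_0$, where
$$P_0:=\int_0^\gamma\tfrac1\gamma e^{-x/\gamma}g(x,0)\,dx .$$
As $P_0$ is an average over $[0,\gamma]$, there is $x_0\in[0,\gamma]$ with $e^{-x_0/\gamma}g(x_0,0)\le P_0$. Also $e^{-1/(2\gamma)}g(\frac12,0)\le P_1:=m\,e^{-1/(2\gamma)}$.

Split the integral in (2) at $x_0$. By Lemma 3, the first two terms of (2) and the integral over $[0,x_0]$ have total modulus at most $\Gamma\,(h(0)+P_1+P_0)$.

For the rest, use the entire function $f(w):=\frac1\gamma e^{-w/\gamma}g(w,\beta)$. The shift property and Cauchy's theorem give
$$\int_{x_0}^{1/2}\tfrac1\gamma e^{-x/\gamma}g(x\pm\beta,\beta)\,dx
=e^{\pm\beta/\gamma}\int_{x_0\pm\beta}^{1/2\pm\beta}f
=e^{\pm\beta/\gamma}\Big[\int_{x_0}^{1/2}f+\int_{1/2}^{1/2\pm\beta}f-\int_{x_0}^{x_0\pm\beta}f\Big].$$
Now average over the two signs. Since $e^{\pm\beta/\gamma}=\pm\iota$, the integral along the real axis cancels. The other two integrals run over vertical segments of length $\frac\pi2\gamma$. By Lemma 3 their moduli are at most $\frac\pi2\Gamma P_1$ and $\frac\pi2\Gamma P_0$.

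Altogether, (2) implies
$$1\le(1+\tfrac\pi2)\,\Gamma\,\big(h(0)+P_0+P_1\big).$$
The claim follows from $1/(1+\frac\pi2)>\frac38$. $\Box$

## 5 Truthful FPL bounded by FPL

This section constructs a rule which shows that Theorem 4 gives the right order. Let the experts have finite complexities $k^i$ with $\sum_ie^{-k^i}\le1$. Fix an integer $K\ge2$ and put
$$\eta:=\frac1{3600\sqrt{KT}},\qquad\kappa:=4^{-K},\qquad
\bar W^i:=e^{-k^i}\prod_{t=1}^T\big(1+\tfrac\eta3z_t^i\big),\qquad p^i:=\frac{\bar W^i}{\sum_j\bar W^j}.$$
Then $p$ is the law of the perturbed leader $\arg\max_i\{\ln\bar W^i+q^i\}$ for independent Gumbel variables $q^i$. It is also a form of Hedge [FS97].

Event lotteries are truthful because each round gives a point to at most one expert, with a probability affine in the gains. They are slow because this probability is of order $1/n$. We would like to use probability $z_t^i/3$ instead. Such a lottery is infeasible, since the probabilities may sum to more than one. Its moments, however, can be realized by complex random variables.

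**Lemma 5 (Complex lottery).** *For any finite or countable family $z^i\in[0,1]$, there are complex random variables $\xi^i$ with $|\xi^i|=5$ such that $E[(\xi^i)^l]=z^i$ for all $l\ge1$, and every monomial involving two or more different $\xi^i$ has expectation zero.*

**Proof.** Let $\zeta:=2e^{\iota\phi}$, where $\phi$ has density $(1+\cos\phi)/2\pi$. Then $E[\zeta]=1$ and $E[\zeta^l]=0$ for $l\ge2$. Given $\zeta$, let $\xi^i:=5e^{\iota\psi^i}$ with independent angles of density
$$\frac1{2\pi}\Big[1+2\,\mathrm{Re}\Big(\zeta z^i\sum_{l\ge1}5^{-l}e^{-\iota l\psi}\Big)\Big].$$
This is nonnegative, because the inner term has modulus at most $2\cdot\frac14$. Integration gives $E[(\xi^i)^l\mid\zeta]=\zeta z^i$ for all $l\ge1$. A monomial involving exactly the experts in $S$ therefore has expectation $E[\zeta^{|S|}]\prod_{i\in S}z^i$. $\Box$

**The TFPL rule.** For each $j\ne1$, let $E_j$ denote expectation in the following experiment. Independently for each round $t$, one of three cases is chosen uniformly:

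- (a) $\xi_t^1\in\{0,1\}$ has mean $z_t^1$, and all other $\xi_t^i$ are 0.
- (b) $\xi_t^j\in\{0,1\}$ has mean $z_t^j$, and all other $\xi_t^i$ are 0.
- (c) $\xi_t^1=\xi_t^j=0$, and the other $\xi_t^i$ are drawn by Lemma 5 from their gains $z_t^i$.

Put
$$W^i:=e^{-k^i}\prod_t(1+\eta\xi_t^i),\qquad R:=\sum_{i\ne1,j}W^i,\qquad\hat R:=\sum_{i\ne1,j}|W^i| .$$
Let $\tilde R:=R$ if $\mathrm{Re}\,R\ge\frac34\hat R$, and $\tilde R:=\hat R$ otherwise. *Truthful FPL* (TFPL) is defined by
$$X^j:=E_j\Big[\mathrm{Re}\,\frac{W^j}{W^1+W^j+\tilde R}\Big],\qquad M^j:=(1-2\kappa)X^j\quad(j\neq1),\qquad M^1:=1-\sum_{j\ne1}M^j .$$
In experiment $j$ the numbers $W^1$ and $W^j$ are positive reals, and
$$\mathrm{Re}\,\tilde R\ge\tfrac34\hat R\ge\tfrac34|\tilde R| .\tag{3}$$

**Theorem 6 (TFPL bounded by FPL).** *For all reports and outcomes, $M$ is a probability distribution, and $M(B)\le2p(B)+4\kappa$ for every set $B$ of experts.*

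**Proof.** In every experiment, $E_j[(\xi_t^i)^l]=z_t^i/3$ for $l\ge1$, and mixed monomials within a round have expectation zero. So the expectation of a polynomial in the $\xi_t^i$ does not depend on $j$. Define
$$Y^i:=\frac{W^i}{\bar W^i},\qquad U:=\sum_ip^iY^i,\qquad Q^i:=\mathrm{Re}\,E_j\Big[p^iY^i\sum_{l=0}^{K-1}(1-U)^l\Big].$$
Then $Q^i$ does not depend on $j$. For $n=\infty$ the expansions converge absolutely, since the $Y^i$ are uniformly bounded. We bound the fluctuations of $Y^i$, then estimate $Q^i$, and finally compare $X^j$ with $Q^j$.

*Fluctuations.* We have $Y^i=\prod_t(1+e_t)$ with independent centered $e_t$ satisfying $|e_t|\le6\eta$. Put
$$S:=\sum_te_t,\qquad v:=36\eta^2T=\frac1{4\cdot300^2K},\qquad\Delta^i:=e^{|\mathrm{Re}\,S|+|\mathrm{Im}\,S|+v}-1 .$$
From $|\ln(1+e_t)-e_t|\le|e_t|^2$ we get $|Y^i-1|\le\Delta^i$ and $|Y^i|^{\pm1}\le1+\Delta^i$.

By Hoeffding's lemma, each of the four sums $\pm\mathrm{Re}\,S\pm\mathrm{Im}\,S$ has moment generating function at most $e^{\lambda^2v}$ at $\lambda$. Since $e^s-1\le e^{300s}/300$ for $s\geq0$,
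$$E_j[(\Delta^i)^K]\le300^{-K}\cdot4\,e^{300Kv+300^2K^2v}\le5\,(e^{1/4}/300)^K\le100^{-K}.\tag{4}$$
By Minkowski's inequality, the same bound holds for convex combinations of the $\Delta^i$.

*Estimating $Q^i$.* The term $l=0$ contributes $p^i$. By (4) and Hölder's inequality, the term $l\ge1$ has modulus at most $1.01\cdot100^{-l}p^i$. Moreover $\sum_iQ^i=1-\mathrm{Re}\,E_j[(1-U)^K]$. Hence
$$0\le Q^i\le1.1\,p^i\qquad\text{and}\qquad\Big|\sum_iQ^i-1\Big|\le\kappa .\tag{5}$$

*Comparing $X^j$ with $Q^j$.* Let $\Delta$ be the largest of $\Delta^1$, $\Delta^j$ and the $p$-weighted average of the remaining $\Delta^i$, if there are any. Then $E_j[\Delta^K]\le3\cdot100^{-K}$ and $|1-U|\le\Delta$. Consider
$$F:=\frac{W^j}{W^1+W^j+\tilde R}\qquad\text{and}\qquad G:=p^jY^j\sum_{l<K}(1-U)^l .$$

If $\Delta\le\frac17$, then $\mathrm{Re}\,R\ge\frac{6/7}{8/7}\hat R$, so $\tilde R=R$ and $F=p^jY^j/U$. Summing the geometric series gives
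$$|F-G|=p^j|Y^j|\,|1-U|^K/|U|\le\tfrac43p^j\Delta^K .$$

If $\Delta>\frac17$, then (3) and Jensen's inequality give
$$|F|\le\frac43\,\frac{p^j|Y^j|}{\sum_ip^i|Y^i|}\le\frac43\,p^j|Y^j|\sum_i\frac{p^i}{|Y^i|}\le\frac43\,p^j(1+\Delta)^2 .$$
Also $|G|\le p^j(1+\Delta)^K$ and $1+\Delta\le8\Delta$.

In both cases $|F-G|\le\frac73p^j(8\Delta)^K$. Therefore
$$|X^j-Q^j|\le7\,(0.08)^Kp^j\le\kappa\,p^j .\tag{6}$$

By (3), $X^j>0$. By (5) and (6),
$$1-Q^1-2\kappa\le\sum_{j\ne1}X^j\le1+2\kappa .$$
Hence $0\le M^1\le Q^1+4\kappa\le2p^1+4\kappa$, and $0<M^j\le2p^j$ for $j\ne1$. $\Box$

**Theorem 7 (TFPL is truthful).** *TFPL is strictly truthful.*

**Proof.** Let $C:=W^1+\tilde R$ and $D:=W^j+C$, so that $F=W^j/D$. By (3), $|\arg C|<\frac\pi4$, and $\arg D$ lies between $0$ and $\arg C$. Hence
$$\frac{\partial\,\mathrm{Re}\,F}{\partial W^j}=\mathrm{Re}\,\frac C{D^2}>0\qquad\text{and}\qquad\frac{\partial\,\mathrm{Re}\,F}{\partial W^1}=-W^j\,\mathrm{Re}\,\frac1{D^2}<0 .$$

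In experiment $j$, the gain $z_t^j$ is used only in case (b), and $z_t^1$ only in case (a). Each enters as the mean of a coin, and in these cases no other gain of round $t$ is used. Thus for every expert $i$, including $i=1$, and every round $t$,
$$M^i=A\cdot z_t^i+B,$$
where $A>0$ depends only on the other rounds, and $B$ does not depend on $r_t^i$.

Under any belief, $A$ is independent of $o_t$, so $E[M^i]=E[A]\,E[z_t^i]+E[B]$. The expected gain $E[z_t^i]$ has its unique maximum at $r_t^i=b_t^i$. Correcting the dishonest reports one at a time therefore strictly increases $E[M^i]$ at each step. $\Box$

## 6 Combination of Bounds and Choices for $\gamma$ and $K$

**Theorem 8 (Lower bound for $\gamma\propto\sqrt{\ln(1/\delta)/T}$).** *There are absolute constants $c>0$ and $n_0$ such that the following holds. Take a truthful rule for $T\geq 1$ events, and designate a finite number $n\ge n_0$ of its experts. Let $1/n\le\delta\le1/10$. Then for some reports and some $\theta$, with probability greater than $\delta$,*
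$$a^I<\max_{i\text{ designated}}a^i-c\,\min\Big\{1,\ \ln n\,\sqrt{\frac{\ln(1/\delta)}T}\Big\}.$$

**Proof.** It suffices to prove this for random reports and $\theta$, since we can then fix a worst realization.

*Case $T\le\log_2n$.* Let every expert report a vector in $\{\frac14,\frac34\}^T$, with each such vector reported by some designated expert. Draw $\theta$ uniformly from the same set. Some designated expert then has accuracy 1.

Given the outcomes and the winner, the winner's report differs from $\theta_t$ independently in each round, with probability at least $\frac14$. By the Paley–Zygmund inequality, a $\mathrm{Binomial}(T,\frac14)$ variable exceeds $T/40$ with probability at least $0.81/4>\delta$. In that event $a^I<1-\frac1{160}$.

*Case $T>\log_2n$.* Use the perturbed instance with $\beta=0$, active experts chosen among the designated ones, and
$$L:=\frac{\ln n}{2048},\quad m:=\lceil e^{2L}\rceil,\quad\lambda:=\min\Big\{\ln\frac1{8\delta},\frac L2\Big\},\quad\gamma:=\min\Big\{\frac1{8L},\sqrt{\frac\lambda{40T}}\Big\}.$$
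Take $n_0$ so large that $L\ge6400$. Then $\lambda\ge\frac15$ and $T\gamma^2L^2=\min\{T/64,\ \lambda L^2/40\}\ge32L$. We combine three facts.

- By Theorem 4, the winner is weak with probability at least $\frac38e^{-\lambda}-me^{-4L}\ge\frac38e^{-\lambda}-e^{-L}$.
- Some active expert has $q^i\ge L$, and hence skill at least $\gamma L$, except with probability $(1-e^{-L})^m\le e^{-L}$.
- For every active expert, the fraction of informed rounds is within $\gamma L/4$ of $\frac14+x^i$. By Hoeffding's inequality, this fails with probability at most $2me^{-T\gamma^2L^2/8}\le e^{-L}$.

All three events occur with probability at least
$$\tfrac38e^{-\lambda}-3e^{-L}>\tfrac18e^{-\lambda}\ge\delta .$$
An expert informed in a fraction $f$ of the rounds has accuracy $1-(1-f)/16$. So the winner then trails the best active expert by at least
$$\frac1{16}\Big(\gamma L-\gamma-\frac{\gamma L}2\Big)>\frac{\gamma L}{64}=\frac1{64}\min\Big\{\frac18,\ L\sqrt{\frac\lambda{40T}}\Big\}.$$
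Finally, $1/n\le\delta\le1/10$ implies $\lambda\ge\ln(1/\delta)/4096$. $\Box$

**Theorem 9 (TFPL bound for general weights).** *Let $0<\delta<1$ and $K:=\lceil\ln(4/\delta)\rceil+1$. For all reports, all $\theta$ and every expert $i$, TFPL satisfies*
$$P[a^I<a^i-\varepsilon^i]\le\delta,\qquad\text{where}\quad\varepsilon^i:=10800\,(k^i+2K)\sqrt{K/T}.$$

**Proof.** The expected total gain $\mu^j:=E[\sum_tz_t^j]$ equals $Ta^j$ minus a constant that does not depend on $j$. Let $B:=\{j:a^j<a^i-\varepsilon^i\}$, and note that $\eta T\varepsilon^i/3=k^i+2K$.

By independence of the outcomes, $E[\bar W^j]\le e^{-k^j+\eta\mu^j/3}$. Markov's inequality shows that, except with probability $\delta/4$,
$$\sum_{j\in B}\bar W^j\le\frac4\delta\,e^{\eta\mu^i/3-k^i-2K}.$$
By Hoeffding's inequality, $\sum_tz_t^i\ge\mu^i-\sqrt{KT}$ except with probability $\delta/4$. With $\ln(1+s)\ge s-s^2/2$ this gives $\bar W^i\ge e^{\eta\mu^i/3-k^i-1}$.

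If both bounds hold, then $p(B)\le\frac4\delta e^{1-2K}\le\delta/8$. Theorem 6 and $4\kappa\le\delta/4$ then give $M(B)\le\delta/2$. Adding the two exceptional probabilities proves the claim. $\Box$

**Corollary 10 (Event complexity).** *There are absolute constants $\varepsilon_0>0$ and $n_0$ such that for finite $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $1/n\le\delta\le1/10$,*
$$T^*(n,\varepsilon,\delta)=\Theta\Big(\frac{\ln^2n\,\ln(1/\delta)}{\varepsilon^2}\Big).$$
*The upper bound is attained by a strictly truthful rule.*

**Proof.** By Theorem 8, an $(\varepsilon,\delta)$-accurate rule has $\varepsilon>c\min\{1,\ln n\sqrt{\ln(1/\delta)/T}\}$. For $\varepsilon\le c$ this is the lower bound. For the upper bound, use Theorems 7 and 9 with $k^i=\ln n$, and note that $K=O(\ln(1/\delta))=O(\ln n)$. $\Box$

By monotonicity in $\delta$, the lower bound extends to $\delta\ge n^{-A}$ for any fixed $A$, with a constant depending on $A$. So does the upper bound. For the regret we only need Theorem 4 at constant probability.

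**Theorem 11 (Regret bound for $\gamma\propto1/\sqrt T$).** *For finite $n\ge100$ and every truthful online learner, there is a fixed sequence of honest reports and outcomes on which the regret is at least*
$$\tfrac1{4000}\min\{T,\ \sqrt T\ln n\}.$$

**Proof.** Use the perturbed instance with $\beta=0$, $m=n$, $L:=\frac12\ln n\ge2$ and $\gamma:=\min\{\frac1{8L},\frac1{20\sqrt T}\}$.

Apply Theorem 4 to the first $t-1$ rounds. It shows that $I_t$ is weak with probability at least $\frac38e^{-0.1}-\frac1n$. Some expert has $q^i\ge L$, except with probability at most $e^{-\sqrt n}$. Both events occur with probability at least $0.32$.

Given the skills and signs, round $t$ is independent of $I_t$. So the expected loss of $I_t$ exceeds that of the most skilled expert by
$$\tfrac1{16}E\big[\max_ix^i-x^{I_t}\big]\ge\tfrac{0.32}{16}\,\gamma(L-1)\ge\tfrac{\gamma L}{100}.$$
The best expert in hindsight does at least as well as the most skilled one. The expected regret is therefore at least $\gamma LT/100$, and some realization of the instance attains this value. $\Box$

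## 7 Miscellaneous

**Converse for general weights.** Fix $\delta=1/10$ and countably many experts. Call a sequence $c^i\ge0$ *achievable* if for every $T$ some truthful rule guarantees $a^I\ge\sup_i\{a^i-c^i/\sqrt T\}$ with probability $9/10$. Theorem 9, applied to the maximizing $i$, shows that $c^i=O(k^i+1)$ is achievable whenever $\sum_ie^{-k^i}\le1$.

Conversely, take any $n\ge n_0$ experts and apply Theorem 8 with large $T$. One of them must have $c^i\ge c\ln n$. Sorting the $c^i$ gives $\sum_ie^{-2c^i/c}\le n_0+2$. Up to constants, the achievable sequences are thus those of the non-hierarchical FPL bound of [HP04].

**Other losses.** Theorems 2 and 4 do not involve the loss. Section 5 uses only that the loss is strictly proper with values in $[0,1]$. Theorem 11 holds for each such loss, with a different constant: the number $\frac1{16}$ is replaced by the expected advantage of an informed report, which is positive.

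**Computational aspects.** For finite $n$, TFPL can be sampled without computing expectations. A *trial* picks $j\ne1$ uniformly, simulates experiment $j$, and accepts with probability $(1-2\kappa)\,\mathrm{Re}\,F$. Its overall acceptance probability $s$ satisfies $(n-1)s=1-M^1\le1-4\kappa^2$.

The Bernoulli factory of [Hub16] turns a coin of bias $s$ into one of bias $Cs$, for $C\ge1$, using $O(C/\alpha)$ expected tosses if $Cs\le1-\alpha$. Toss such a coin with $C=n-1$. On heads, run trials until one accepts, and select its $j$. On tails, select expert 1. The expected number of trials is $n\cdot\mathrm{poly}(1/\delta)$.

## 8 Discussion and Open Problems

**Event complexity.** The table compares orders of magnitude for $1/n\le\delta\le1/10$.

| | lower bound | upper bound |
|---|---|---|
| honest experts [FGTW21] | $\varepsilon^{-2}\log n$ | $\varepsilon^{-2}\log n$ |
| truthful rules [WFVPK23, FGTW21] | $\varepsilon^{-2}\log n$ | $\varepsilon^{-2}\,n\log n$ |
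| truthful rules, Corollary 10 | $\varepsilon^{-2}\log^2n\,\log\frac1\delta$ | $\varepsilon^{-2}\log^2n\,\log\frac1\delta$ |

Truthfulness thus has two costs. The logarithm of $n$ is squared, and the confidence term multiplies it instead of being added to it. We have not optimized the constants, and $n_0$ in particular is very large. Theorems 4 and 11 are explicit.

**Origin of the tools.** The complexity penalties come from the FPL analyses of [KV03, HP04], which also use the shift property and the estimate for the maximum. The truthfulness argument in Theorem 7 follows the event lotteries of [WFVPK23], whose connection with FPL is due to [KMM25]. Additive forms like that of Lemma 1 are familiar from wagering mechanisms [Lam08].

Leaving the surplus to a designated agent is a standard way to balance a budget [Fal04]. Complex noise has been used to remove bias in statistics [Ste89]. Evaluating a probability polynomial at complex arguments is a known method in trace reconstruction [DOS17, NP17].

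**Weaker notions of truthfulness.** Theorem 2 uses beliefs in which the rivals' reports depend on the outcome, as they do when the rivals have information of their own. The definition in [FGTW21] treats the rivals' reports as fixed. TFPL satisfies that definition too, but we claim no lower bound for it. For experts who care only about the next round, regret $O(\sqrt{T\log n})$ is attainable [FPPV20]. Theorem 11 separates that model from the one of [KMM25].

**Open problems.** Our bounds on $T^*$ do not match when $\delta$ is smaller than every power of $1/n$. Theorem 11 shows that truthful online learning has a price, but it does not determine the minimax regret, and it is weaker than the bound $\Omega(\sqrt{nT})$ suggested in [KMM25]. We do not know whether a truthful learner can attain $O(\sqrt T(k^i+1))$ on every sequence, which would make Theorem 11 tight.
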